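\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Df}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{On the price of anarchy in spatial service networks with travel costs: bounds that do not depend on the network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Customers appear at random points of a city, pay a travel cost proportional to distance, and choose selfishly among any number of servers. Hassin, Nowik and Shaki showed that for one server with no waiting room in a uniform $d$-dimensional city, the price of anarchy (PoA) tends to $d+1$ as the reward grows, and that a first-come first-served queue can make it unbounded.
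We prove that their single server is the worst case among all loss networks of identical exponential servers. In every uniform convex Euclidean city such a network has $\PoA\le d+1$ relative to the optimal dynamic policy, whatever the number of servers, their positions and the load.
For loss networks with arbitrary rewards and service distributions in an arbitrary metric space, we prove $\PoA\le K+1$. The constant $K$ depends only on the city, and equals $d+1$ in a uniform convex city. An example shows that $d+1$ can be exceeded in this generality. The PoA of loss networks is bounded if and only if the arrival measure is doubling.
Finally, we consider exponential servers with queues, under preemptive last-come first-served service, where customers see only their own position and may renege. In every city the worst-case PoA of stationary threshold equilibria is exactly $K+1$. In a uniform convex city it is $d+2$ for networks and $d+1$ for one server.

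\bigskip
\noindent{\bf Keywords:} price of anarchy, travel costs, loss networks, hypercube model, last-come first-served.

\section{Introduction}

A customer who joins a congested facility ignores the harm done to those who come later. The study of this effect began with Naor \cite{N}, whose customers observe an M/M/1 queue and weigh a fixed reward against a linear waiting cost. They join longer queues than a social planner would allow. The resulting loss is measured by the price of anarchy (PoA), the optimal welfare divided by the equilibrium welfare. Gilboa-Freedman, Hassin and Kerner \cite{GHK} studied this ratio in Naor's model and found it unbounded when the arrival rate exceeds the service rate.

Hassin, Nowik and Shaki \cite{HNS} placed the customers in a city and charged them for travel to the server. Let $h(y)$ be the intensity of arrivals at distance $y$, and let $x_e$ be the largest distance from which it pays to come. For an M/G/1/1 system with $\int_0^\infty h=\infty$, they proved that as $x_e\to\infty$ the PoA has the same limit, if any, as
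\begin{equation}\label{hns}
\frac{\int_0^{x_e}h(y)\,dy}{\int_0^{x_e}(1-y/x_e)h(y)\,dy}.
\end{equation}
In a uniform city this is $2$ on the line, $3$ in the plane and $d+1$ in dimension $d$. They also showed that with a first-come first-served (FCFS) queue the PoA is unbounded even for constant $h$.

A city usually has many servers, and then customers decide where to go as well as whether to go. A customer may take a server that is needed by another neighborhood, whose residents then spill over to further servers. With $m$ servers and no waiting, the selfish dynamics is a version of Larson's hypercube model \cite{L}, which has $2^m$ states. In general, neither its stationary law nor the optimal policy is known explicitly.

Moshkovitz, Nowik and Shaki \cite{MNS} treat two servers. They find the equilibrium, give conditions for social optimality, and solve the symmetric case. Anily and Haviv \cite{AH} obtain a tight constant bound on the PoA of a multi-server loss system in which the servers are unobservable and there are no travel costs. Paganini and Ferragut \cite{PF} study selfish choice among spatially distributed stations in a fluid model. We know of no earlier bound on the PoA of the model of \cite{HNS} with an arbitrary number of servers.

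In this paper we show that the inefficiency of such networks is controlled by the geometry of the city alone.

We first consider loss systems. Our main result, Theorem~\ref{main}, implies that in a uniform convex Euclidean city of dimension $d$, every network of identical exponential servers satisfies
\[
\PoA\le d+1 .
\]
Thus the limit found in \cite{HNS} for one server is the exact worst case over all such networks and all parameter values. This parallels Roughgarden's theorem \cite{R} that the worst case of selfish routing occurs in the simplest networks. The proof has two steps. We show that the optimal state-dependent tolls are a $1$-Lipschitz function of the server's position. We then prove an inequality for Voronoi diagrams that holds for all tolls with this property.

Next we allow arbitrary rewards, service distributions and metric spaces. We define a constant $K$ of the city, a many-site version of \eqref{hns}, and prove that $\PoA\le K+1$ (Theorem~\ref{general}). In a uniform convex city this bound is $d+2$, for any norm. It cannot be replaced by $d+1$, since on the line the ratio can come arbitrarily close to $5/2$ (Example~\ref{chain}). We do not determine the exact constant for this larger class. We do characterize when it is finite: exactly when the arrival measure is doubling (Theorem~\ref{doubling}).

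Finally we turn to systems with queues. Hassin \cite{H} observed that preemptive last-come first-served (LCFS) service with reneging makes Naor's identical customers behave optimally. Scarsini and Shmaya \cite{SS} characterize all regimes with this property. With travel costs LCFS is no longer optimal, but in every city with $K<\infty$ it removes the unbounded loss found in \cite{HNS}. For exponential servers and stationary threshold equilibria, with customers who see only their own position, the worst-case PoA over networks is exactly $K+1$ (Theorem~\ref{lcfs}). For one server it is the supremum of the ratio \eqref{hns} over all sites and radii (Theorem~\ref{one}).

\section{Model description}

Our assumptions are as follows.
\begin{enumerate}
\item The \emph{city} is a metric space $(X,\delta)$ with a Borel measure $\Lambda$. We write $B(z,x)$ for the closed ball of radius $x$ about $z$, and $\Lambda_z(x)=\Lambda(B(z,x))$. We assume $0<\Lambda_z(x)<\infty$ for all $z\in X$ and $x>0$.
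\item Customers appear according to a Poisson process with intensity $\Lambda(dy)\,dt$. They know their locations and are risk neutral.
\item A \emph{network} consists of $m\ge1$ servers at sites $z_1,\dots,z_m\in X$, not necessarily distinct.
\item Service times at server $i$ are i.i.d.\ with mean $1/\mu_i$. They are independent of the arrivals and of the other servers, and are not known in advance. A completed service is worth $R_i$.
\item Time in the system costs $c_w>0$ per unit. The \emph{net reward} $r_i=R_i-c_w/\mu_i$ is positive.
\item Travel takes no time. Distance is measured in units of cost, so a customer at $y$ pays $\delta(y,z_i)$ to reach server $i$.
\item On arrival a customer chooses one server or balks. Customers outside $Y=\bigcup_iB(z_i,r_i)$ cannot gain from service and are disregarded.
\end{enumerate}

The system starts empty. Let $W(T)$ be the total reward collected by time $T$, less the waiting and travel costs incurred by then. A \emph{planner} sees the location of each arrival and the whole past, and either rejects the customer or assigns him to a server. Let $S^*$ be the supremum of $\limsup_T\E W(T)/T$ over the planner's policies. Let $S^e$ be the infimum of $\liminf_T\E W(T)/T$ over equilibria. Then
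\[
\PoA=S^*/S^e .
\]
The \emph{worst-case PoA} of a class of networks is the supremum of this ratio over the class, with the city held fixed.

\begin{Df}
A city is \emph{convex of order $N$} if $X\subseteq\R^d$ is convex with nonempty interior, $\delta$ is given by a norm, and $\Lambda$ has a density $h$ of one of two kinds:
\begin{itemize}
\item $h$ is constant and $N=d$ (a \emph{uniform} city);
\item $h^{1/\alpha}$ is concave for some $\alpha>0$, and $N=d+\alpha$.
\end{itemize}
The city is \emph{Euclidean} if the norm is the Euclidean norm $|\cdot|$.
\end{Df}

\begin{Rem}
The property of $h$ that we use is
\begin{equation}\label{mcp}
h(z+\tau(y-z))\ge\tau^{N-d}h(y)\qquad(y,z\in X,\ 0<\tau\le1),
\end{equation}
which follows from concavity and $h(z)\ge0$. It is a form of the measure contraction property of metric geometry \cite{O}.
\end{Rem}

\section{A loss system}

In this section there is no waiting room, and customers observe which servers are idle.

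Suppose that server $i$ offers a payoff $w_i\ge0$ before travel costs. The utility of a customer at $y$, and the rate at which customers obtain utility, are
\[
u_w(y)=\max_i\,(w_i-\delta(y,z_i))^+,\qquad \Phi(w)=\int_Xu_w\,d\Lambda .
\]
The function $\Phi$ is convex and continuous. A \emph{selfish split} for $w$ is a family of measurable joining probabilities $x_i(y)\ge0$, with $\sum_ix_i\le1$, such that
\[
\sum_ix_i(y)(w_i-\delta(y,z_i))=u_w(y)\quad\text{for $\Lambda$-almost every }y.
\]
In other words, each customer takes a best option. The \emph{loads} of the split are $\lambda_i=\int x_i\,d\Lambda$.

In a loss system a customer's payoff is unaffected by later arrivals. Hence an equilibrium uses at each time $t$ a selfish split for
\begin{equation}\label{wt}
w_i(t)=r_i\,\mathbf 1\{i\text{ is idle at time }t\},
\end{equation}
with $x_i=0$ for busy servers. Ties may be broken in any way.

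Define the constants
\begin{equation}\label{K}
K=\sup\frac{\sum_iw_i\lambda_i}{\Phi(w)},\qquad
K_1=\sup_{z\in X,\ w>0}\frac{w\Lambda_z(w)}{\int_0^w\Lambda_z(x)\,dx}.
\end{equation}
The first supremum is over all finite families of sites, all $w\ne0$ and all selfish splits. Both constants depend only on the city. For a single site $\Phi(w)=\int_0^w\Lambda_z(x)\,dx$, so $K_1\le K$. The ratio defining $K_1$ is \eqref{hns} with $x_e=w$, and the following proposition is a variant of the limit theorem of \cite{HNS}.

\begin{Pro}\label{lower}
In every city, the worst-case PoA of loss systems with one exponential server is at least $K_1$.
\end{Pro}

\begin{proof}
Place a server with rate $\mu$ and net reward $w$ at $z$. If indifferent customers join, the equilibrium welfare is $\mu\Phi(w)/(\mu+\Lambda_z(w))$. By admitting only customers in $B(z,\varepsilon)$, the planner obtains at least $(w-\varepsilon)\mu\Lambda_z(\varepsilon)/(\mu+\Lambda_z(\varepsilon))$. As $\mu\to0$ with $w$ fixed, the ratio of these quantities tends to $(w-\varepsilon)\Lambda_z(w)/\Phi(w)$. Now let $\varepsilon\to0$.
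\end{proof}

We turn to upper bounds, beginning with convex cities. Let the \emph{cell} $C_i(w)$ be the set of $y\in X$ such that $u_w(y)>0$ and $i$ is the smallest index with $u_w(y)=w_i-\delta(y,z_i)$. The cells partition $\{u_w>0\}$. If $y$ moves a distance $\ell$ straight toward $z_i$, then $w_i-\delta(y,z_i)$ grows by $\ell$, while each competing term grows by at most $\ell$. Hence $C_i(w)$ is star-shaped about $z_i$.

We use two standard facts. A Lipschitz function on $\R^d$ is differentiable almost everywhere. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

\begin{Le}\label{star}
In a convex city of order $N$, let $C\subseteq X$ be bounded, measurable and star-shaped about $z\in X$. Every Lipschitz function $f:\R^d\to[0,\infty)$ satisfies
\[
\int_C\bigl[Nf(y)+\nabla f(y)\cdot(y-z)\bigr]\,d\Lambda(y)\ge0 .
\]
\end{Le}

\begin{proof}
For $0<\tau<1$ we have $z+\tau(C-z)\subseteq C$. A change of variables and \eqref{mcp} give
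\[
\int_Cf\,d\Lambda\ \ge\ \int_{z+\tau(C-z)}f\,d\Lambda\ \ge\ \tau^N\int_Cf(z+\tau(y-z))\,d\Lambda(y).
\]
Subtract the right side from the left, divide by $1-\tau$, and let $\tau\uparrow1$. The difference quotients are bounded on $C$, so dominated convergence applies.
\end{proof}

For one site, the next bound is a familiar surplus bound for demand with a concave power; compare \cite{AR}.

\begin{Pro}\label{Kconvex}
In a convex city of order $N$ we have $K\le N+1$. In a uniform convex city $K=K_1=d+1$.
\end{Pro}

\begin{proof}
Number the sites so that $w_1\ge\dots\ge w_m$. For any selfish split, $\sum_jw_jx_j\le w_i$ almost everywhere on $C_i(w)$. Spheres are null sets, so almost nobody joins from $\{u_w=0\}$. Therefore $\sum_iw_i\lambda_i\le\sum_iw_i\Lambda(C_i(w))$.

Almost everywhere on $C_i(w)$ we have $\nabla u_w\cdot(y-z_i)=-\delta(y,z_i)=u_w-w_i$. By Lemma~\ref{star},
\[
w_i\Lambda(C_i(w))\le(N+1)\int_{C_i(w)}u_w\,d\Lambda .
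\]
Summing over $i$ gives $K\le N+1$. In a uniform city, take a ball $B(z,w)$ of $\R^d$ that lies inside $X$. Then $\Lambda_z(x)$ is proportional to $x^d$ for $x\le w$, so $K_1\ge d+1$.
\end{proof}

The next lemma strengthens this inequality when all offers are equal. It is the geometric step of the main theorem.

\begin{Le}\label{voronoi}
In a Euclidean convex city of order $N$, let $\lambda_i$ be the loads of a selfish split for $\mathbf r=(r,\dots,r)$. Suppose that
\[
0\le s_i\le r\quad\text{and}\quad|s_i-s_j|\le|z_i-z_j|\qquad\text{for all }i,j.
\]
Then
\begin{equation}\label{vor}
\Phi(s)+\sum_i(r-s_i)\lambda_i\le(N+1)\,\Phi(\mathbf r).
\end{equation}
\end{Le}

\begin{proof}
Coinciding sites have equal $s_i$ and can be merged, so assume that the sites are distinct. Ties then occur on a null set, and $\lambda_i=\Lambda(C_i(\mathbf r))$.

Put $u=u_{\mathbf r}$ and $\varphi=u_s$. These are Lipschitz functions on $\R^d$ with $0\le\varphi\le u$. Let $i=i(y)$ be the index with $y\in C_i(\mathbf r)$, and let $j=j(y)$ be the index with $y\in C_j(s)$. Both are defined on the set $P=\{y\in X:\varphi(y)>0\}$. Write
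\[
\Delta=(N+1)\Phi(\mathbf r)-r\sum_k\lambda_k
=\int_{\{u>0\}}\bigl[Nu+\nabla u\cdot(y-z_{i(y)})\bigr]\,d\Lambda .
\]

Apply Lemma~\ref{star} to $u-\varphi$ on each cell of $\mathbf r$. Since $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$, we obtain
\[
\Delta\ge\int_P\bigl[N\varphi+\nabla\varphi\cdot(y-z_{i(y)})\bigr]\,d\Lambda .
\]
Apply it again, to $\varphi$ on each cell of $s$:
\[
0\le\int_P\bigl[N\varphi+\nabla\varphi\cdot(y-z_{j(y)})\bigr]\,d\Lambda .
\]
Subtracting gives
\begin{equation}\label{cross}
\Delta\ge\int_P\nabla\varphi\cdot(z_{j(y)}-z_{i(y)})\,d\Lambda .
\end{equation}

For $y\in P$ put $a=|y-z_i|$, $b=|y-z_j|$ and $\ell=|z_i-z_j|$. Since $z_i$ is a nearest site, $a\le b$. Almost everywhere on $P$ we have $b>0$ and $\nabla\varphi=(z_j-y)/b$. The law of cosines and $(\ell-b)^2\ge0$ give
\[
\nabla\varphi\cdot(z_j-z_i)=\frac{b^2+\ell^2-a^2}{2b}\ \ge\ \frac{\ell^2}{2b}\ \ge\ \ell-b\ \ge\ s_j-s_i-b\ =\ \varphi(y)-s_i .
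\]
Substituting in \eqref{cross} and using $s\ge0$,
\[
\Delta\ge\Phi(s)-\int_Ps_{i(y)}\,d\Lambda\ge\Phi(s)-\sum_ks_k\lambda_k .
\]
This is \eqref{vor}.
\end{proof}

Now let the servers be \emph{identical and exponential}, with common rate $\mu$ and common net reward $r$. The state of the system is the set $A$ of idle servers. The next lemma gives the planner's optimality equation. In it, $r-s_i(A)$ is the opportunity cost of occupying server $i$, that is, the optimal toll.

\begin{Le}\label{dp}
For identical exponential servers in any city, there are a number $g$ and a function $H$ on the subsets of $\{1,\dots,m\}$ with the following properties. Put $s_i(A)=r-H(A)+H(A\setminus i)$ for $i\in A$, and $s_i(A)=0$ for $i\notin A$. Then, for every $A$,
\begin{equation}\label{bellman}
g=\Phi(s(A))+\mu\sum_{k\notin A}\bigl[H(A\cup k)-H(A)\bigr],
\end{equation}
and
\begin{equation}\label{lip}
0\le s_i(A)\le r,\qquad|s_i(A)-s_j(A)|\le\delta(z_i,z_j)\qquad(i,j\in A).
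\end{equation}
\end{Le}

\begin{proof}
Let $\mathcal H$ be the set of functions $H$ such that, for every set $I$ and all $i,j\notin I$,
\[
\text{(a)}\quad0\le H(I\cup i)-H(I)\le r,\qquad\qquad
\text{(b)}\quad H(I\cup i)-H(I\cup j)\le\delta(z_i,z_j).
\]
Put $\Gamma=\Lambda(Y)+m\mu$ and define an operator $\mathcal T$ by
\[
\Gamma\,\mathcal TH(A)=\int_Y\max\Bigl\{H(A),\ \max_{k\in A}\bigl[r-\delta(y,z_k)+H(A\setminus k)\bigr]\Bigr\}\,d\Lambda(y)+\mu\sum_{k=1}^mH(A\cup k).
\]
Call the options in the maximum ``reject'' and ``use $k$''. We show that $\mathcal T$ maps $\mathcal H$ into itself. The weights on the right add up to $\Gamma$, so it suffices to compare the integrands at each $y$, and the summands in pairs.

For (a), compare the states $I\cup i$ and $I$. Every option available at $I$ is available at $I\cup i$, where its value is larger by an amount in $[0,r]$. The only other option at $I\cup i$ is to use $i$. Its value is at most $r+H(I)$, which is $r$ plus the value of rejecting at $I$. In the sum, $H(I\cup i\cup k)-H(I\cup k)\in[0,r]$ for every $k$.

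For (b), compare the states $I\cup i$ and $I\cup j$. Pair rejecting with rejecting, and using $k\in I$ with using $k$. By (b), the values differ by at most $\delta(z_i,z_j)$. Pair using $i$ with using $j$. Both lead to the state $I$, and the values differ by $\delta(y,z_j)-\delta(y,z_i)\le\delta(z_i,z_j)$. In the sum, pair each index with its image under the transposition of $i$ and $j$. Each difference is then either zero or bounded by (b).

The set $\{H\in\mathcal H:H(\emptyset)=0\}$ is nonempty, convex and compact. The continuous map $H\mapsto\mathcal TH-\mathcal TH(\emptyset)$ sends it into itself. By Brouwer's theorem, $\mathcal TH=H+g/\Gamma$ for some $H\in\mathcal H$ and some constant $g$. This equation is \eqref{bellman}, and (a) and (b) give \eqref{lip}.
\end{proof}

\begin{Th}\label{main}
In a Euclidean convex city of order $N$, every loss network of identical exponential servers satisfies
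\[
\PoA\le N+1 .
\]
If the city is uniform, the worst-case PoA of these networks is exactly $d+1$, and it is approached by a single server.
\end{Th}

\begin{proof}
Take $g$, $H$ and $s$ from Lemma~\ref{dp}, and let $A(t)$ be the state at time $t$. Let $\widetilde W(T)$ be the sum of $r-|y-z_i|$ over the customers admitted by time $T$, where $y$ is the customer's location and $i$ is his server. At most $m$ services are in progress at time $T$, so $\E W(T)=\E\widetilde W(T)+O(1)$.

Consider any policy of the planner. Admitting a customer from $y$ to server $i$ changes $\widetilde W(t)+H(A(t))$ by $s_i(A)-|y-z_i|\le u_{s(A)}(y)$. By \eqref{bellman}, this process has drift at most $g$. Since $H$ is bounded, $S^*\le g$.

Now consider an equilibrium, with loads $\lambda_i(t)$ and with $w(t)$ as in \eqref{wt}. When $A(t)=A$, the drift of $H(A(t))$ is
\begin{align*}
\mu\sum_{k\notin A}\bigl[H(A\cup k)-H(A)\bigr]-\sum_{i\in A}(r-s_i(A))\lambda_i(t)
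&=g-\Phi(s(A))-\sum_{i\in A}(r-s_i(A))\lambda_i(t)\\
&\ge g-(N+1)\Phi(w(t)).
\end{align*}
The equality is \eqref{bellman}. The inequality is Lemma~\ref{voronoi} for the sites in $A$, which applies by \eqref{lip}; it is trivial if $A=\emptyset$. Integrate over $[0,T]$ and take expectations. Since $H$ is bounded,
\[
gT\le(N+1)\,\E\int_0^T\Phi(w(t))\,dt+O(1)=(N+1)\,\E\widetilde W(T)+O(1).
\]
Thus $S^*\le g\le(N+1)S^e$. The last assertion follows from Propositions~\ref{lower} and~\ref{Kconvex}.
\end{proof}

\begin{Ex}
With identical exponential servers, selfish customers obtain at least half of the optimal welfare on a uniform interval. They obtain at least a third in any uniform convex region of the Euclidean plane. On $X=[0,\infty)$ with $h(y)=y^\alpha$, $\alpha\ge0$, the worst-case PoA is $\alpha+2$: the order is $N=\alpha+1$, and the site $z=0$ gives $K_1\ge\alpha+2$. These constants are the single-server limits computed in \cite{HNS}.
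\end{Ex}

Theorem~\ref{main} does not extend to arbitrary servers, as the following example shows.

\begin{Ex}\label{chain}
Let $X=\R$ and $h\equiv1$, so that $d+1=2$. We show that the worst-case PoA of general loss networks is at least $5/2$. Take $m=n^2$ servers with
\[
z_k=\frac{k-1}{m},\qquad r_k=1-z_k,\qquad\mu_k=\frac1m .
\]
Let $\varepsilon_k=\eta^{m-k}$, where $0<\eta<1$. A service at server $k$ takes no time with probability $1-\varepsilon_k$, and is otherwise exponential with rate $\varepsilon_k/m$.

Every customer weakly prefers a server with a lower index. Break ties that way. Server $k$ then receives customers only when it is the first idle server. At such times customers join at rate $2r_k$ and obtain utility at rate $r_k^2$. The set of idle servers is a finite Markov chain. Let $P_k$ be the stationary probability that servers $1,\dots,k$ are all busy, with $P_0=1$. Equating the flows out of and into this event gives
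\[
\frac{\varepsilon_k}{m}P_k=2r_k\varepsilon_k(P_{k-1}-P_k)+O\Bigl(\sum_{j<k}\varepsilon_j\Bigr).
\]
Divide by $\varepsilon_k$ and let $\eta\to0$. In the limit, with $l=mr_k=m-k+1$,
\[
\frac{P_k}{P_{k-1}}=\frac{2l}{2l+1}\le\sqrt{\frac{l}{l+1}},
\]
so $P_k\le\sqrt{r_k}$. The limiting equilibrium welfare is therefore
\[
\sum_kr_k^2(P_{k-1}-P_k)=\frac1{2m}\sum_kr_kP_k\le\frac1{2m}\sum_kr_k^{3/2},
\]
and the right side tends to $1/5$ as $n\to\infty$.

The planner can divide $[0,1)$ into $n$ equal intervals, each containing $n$ servers. He sends each customer from $[0,1)$ to a uniformly chosen idle server in the customer's interval, if there is one. Within an interval, the detailed balance equations for the set $A$ of idle servers are
\[
\pi(A)\frac{\varepsilon_k}{n|A|}=\pi(A\setminus k)\frac{\varepsilon_k}{m}\qquad(k\in A).
\]
The factors $\varepsilon_k$ cancel. Hence the blocking probability is that of an Erlang system with $n$ servers and offered load $n$, namely
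\begin{equation}\label{erlang}
b_n=\frac{n^n/n!}{\sum_{k=0}^nn^k/k!},\qquad\text{and }b_n\to0 .
\end{equation}
A served customer from $y$ gains at least $1-y-2/n$. So $S^*\ge(1-b_n)(1/2-2/n)$, which tends to $1/2$.
\end{Ex}

We now show that $K+1$ is an upper bound for arbitrary servers in any city. The argument uses the dual of a fluid relaxation. It is in the spirit of the factor $2$ guarantees for greedy allocation of reusable resources, such as that of Gong et al.\ \cite{G}, where the reward from a resource does not depend on the customer.

\begin{Le}\label{fluid}
For every network and every $s\in[0,\infty)^m$,
\[
S^*\le\Phi(s)+\sum_i\mu_i(r_i-s_i)^+ .
\]
This remains true if the planner may keep queues. If service is exponential, he may also interrupt services and dismiss customers.
\end{Le}

\begin{proof}
Let $D_i$ be the number of services that server $i$ completes by time $T$, and let $L_i\le T$ be its busy time. We first note that
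\begin{equation}\label{rate}
\E D_i=\mu_i\E L_i+o(T).
\end{equation}
Without interruptions, $L_i$ lies between the sums of the first $D_i$ and the first $D_i+1$ service times. The strong law then gives $(D_i-\mu_iL_i)/T\to0$ almost surely. The convergence also holds in mean, because $D_i$ is at most the Poisson number of arrivals in $Y$. For exponential service, $D_i-\mu_iL_i$ is a martingale under any policy. This proves \eqref{rate}.

A customer sent from $y$ to server $i$ pays $\delta(y,z_i)\ge s_i-u_s(y)$. At least $D_i$ customers are sent to $i$, and their total time in the system is at least $L_i$. The sum of $u_s\ge0$ over all arrivals has mean $T\Phi(s)$. Hence
\begin{align*}
\E W(T)&\le T\Phi(s)+\sum_i\E\bigl[(R_i-s_i)D_i-c_wL_i\bigr]\\
&=T\Phi(s)+\sum_i\mu_i(r_i-s_i)\E L_i+o(T).
\end{align*}
Since $0\le L_i\le T$, the lemma follows.
\end{proof}

\begin{Th}\label{general}
In every city, every loss network with arbitrary rewards and service distributions satisfies
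\[
\PoA\le K+1 .
\]
In particular, $\PoA\le N+2$ in a convex city of order $N$, for any norm. These bounds hold even if the planner is allowed to keep queues.
\end{Th}

\begin{proof}
Assume $K<\infty$. Fix an equilibrium and a sequence of horizons along which $\E W(T)/T$ tends to its lower limit. Pass to a subsequence along which the expected time averages of $\mathbf 1\{i\text{ is idle}\}$, $\lambda_i(t)$ and $\Phi(w(t))$ converge. Call the limits $a_i$, $\theta_i$ and $F$.

At each server the numbers of admissions and completions differ by at most one. So \eqref{rate} gives $\theta_i=\mu_i(1-a_i)$. Rewards less waiting costs therefore accrue at the average rate
\[
\sum_i\bigl[R_i\theta_i-c_w(1-a_i)\bigr]=\sum_ir_i\theta_i .
\]
Travel costs accrue at time $t$ at rate $\sum_ir_i\lambda_i(t)-\Phi(w(t))$. Hence the equilibrium welfare is $F$.

By \eqref{K}, $\sum_ir_i\lambda_i(t)\le K\Phi(w(t))$ at all times, so $\sum_ir_i\theta_i\le KF$. Put $s_i=a_ir_i$. The vector $s$ is the limiting average of $w(t)$, so $\Phi(s)\le F$ by convexity. Lemma~\ref{fluid} gives
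\[
S^*\le\Phi(s)+\sum_i\mu_i(1-a_i)r_i=\Phi(s)+\sum_ir_i\theta_i\le(K+1)F .
\]
The bound for convex cities follows from Proposition~\ref{Kconvex}.
\end{proof}

We can now identify the cities in which selfish behavior costs at most a constant factor. Recall that $\Lambda$ is \emph{doubling} if there is a constant $C$ with $\Lambda_z(2x)\le C\Lambda_z(x)$ for all $z\in X$ and $x>0$.

\begin{Th}\label{doubling}
For any city the following are equivalent:
\begin{enumerate}
\item The PoA is bounded over all loss networks.
\item The PoA is bounded over all loss systems with one exponential server.
\item The measure $\Lambda$ is doubling.
\end{enumerate}
If $\Lambda$ is doubling with constant $C$, then $K\le2C^3$.
\end{Th}

\begin{proof}
Clearly 1 implies 2.

Assume 2. Then $K_1<\infty$ by Proposition~\ref{lower}. The function $G(x)=\int_0^x\Lambda_z$ satisfies $(\log G)'(x)\le K_1/x$ almost everywhere. Hence $G(2x)\le2^{K_1}G(x)\le2^{K_1}x\Lambda_z(x)$, and
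\[
\Lambda_z(2x)\le\frac{K_1G(2x)}{2x}\le K_12^{K_1-1}\Lambda_z(x).
\]
This proves 3.

Assume 3. We use Vitali's covering argument. Given sites and a vector $w$, go through the balls $B(z_i,w_i)$ with $w_i>0$ in order of decreasing radius. Keep each ball that is disjoint from those already kept, and let $J$ be the set of kept indices. Each of these balls lies in $B(z_j,3w_j)$ for some $j\in J$ with $w_j\ge w_i$. Thus every selfish split satisfies $\sum_iw_ix_i\le\sum_{j\in J}w_j\mathbf 1_{B(z_j,3w_j)}$ almost everywhere, and
\[
\sum_iw_i\lambda_i\le\sum_{j\in J}w_j\Lambda_{z_j}(3w_j)\le C^3\sum_{j\in J}w_j\Lambda_{z_j}(w_j/2)\le2C^3\Phi(w).
\]
The last step holds because $u_w\ge w_j/2$ on $B(z_j,w_j/2)$, and these balls are disjoint. So $K\le2C^3$, and Theorem~\ref{general} gives 1.
\end{proof}

\section{A system with queues}

We now give every server an unlimited waiting room, and assume that service is exponential. Rates and rewards may differ between servers. The planner may serve customers in any order and may dismiss them. Under FCFS the PoA is unbounded already for one server and constant intensity \cite[Theorem 4.1]{HNS}.

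We consider instead the LCFS regime of \cite{H}. A customer who joins a server enters service at once, in position $1$, and pushes everyone there back by one position. Customers see only their own position, so a newcomer learns nothing about the queues. A customer may renege at any time. He then leaves the system and does not recover his travel cost.

By an equilibrium we mean a \emph{stationary threshold equilibrium}. It consists of joining probabilities $x_i(y)$, with loads $\lambda_i$, and thresholds $n_i\ge1$, such that:
\begin{itemize}
\item Customers at server $i$ renege on reaching position $n_i+1$, and this rule is a best response.
\item The probabilities $x_i$ form a selfish split for $U=(U_1,\dots,U_m)$, where $U_i$ is the expected payoff from joining server $i$, before travel costs.
\end{itemize}
Queue lengths are bounded in such an equilibrium, so its welfare is $\Phi(U)$.

Consider one server and drop the index $i$. Let $V_k$ be the expected future payoff in position $k$ under the threshold $n$, with $V_0=R$ and $V_k=0$ for $k>n$. Thus $U=V_1$. A customer who deviates by staying in position $n+1$ remains there until the next service completion, since each arrival makes the customer just ahead of him renege. So the threshold is a best response exactly when all $V_k\ge0$ and $\mu V_n\le c_w$. In that case
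\begin{equation}\label{stop}
-c_w+\mu(V_{k-1}-V_k)+\lambda(V_{k+1}-V_k)\le0\qquad(k\ge1),
\end{equation}
with equality for $k\le n$. Taking $k=1$, and using $V_2\ge0$ and $\mu R-c_w=\mu r$, we obtain
\begin{equation}\label{key}
\mu(r-U)\le\lambda U .
\end{equation}

\begin{Pro}
Every LCFS network has an equilibrium.
\end{Pro}

\begin{proof}
For one server and a given $\lambda\ge0$, consider a walk on the nonnegative integers that moves up at rate $\lambda$ and down at rate $\mu$. It costs $c_w$ per unit time, pays $R$ on reaching $0$, and may be abandoned at any time. The optimal values $V_k$ of this stopping problem are nonnegative and nonincreasing in $k$. They satisfy \eqref{stop}, with equality where $V_k>0$, and so $V_1>0$ by \eqref{key}. They are at most $(R-kc_w/\mu)^+$, which is the value for $\lambda=0$.

Hence the last $n$ with $V_n>0$ is a threshold that is a best response to itself, and $n\le R\mu/c_w$. The value $U(\lambda)=V_1$ is a maximum over finitely many thresholds, so it is continuous in $\lambda$.

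Assign to each $\lambda\in[0,\Lambda(Y)]^m$ the set of load vectors of selfish splits for $(U_i(\lambda_i))_i$. This set is nonempty and convex. The correspondence has a closed graph, by weak-$*$ compactness of the joining probabilities in $L^\infty(Y,\Lambda)$. Kakutani's theorem gives a fixed point, which is an equilibrium.
\end{proof}

\begin{Th}\label{lcfs}
In every city, the worst-case PoA of LCFS networks of exponential servers is exactly $K+1$.
\end{Th}

\begin{proof}
Apply Lemma~\ref{fluid} with $s=U$, then \eqref{key}, then \eqref{K}:
\[
S^*\le\Phi(U)+\sum_i\mu_i(r_i-U_i)^+\le\Phi(U)+\sum_i\lambda_iU_i\le(K+1)\Phi(U).
\]

For the lower bound, take any sites $z_i$, any $w\ne0$, and a selfish split $x$ with loads $\lambda_i$. Delete the sites with $w_i\lambda_i=0$. This changes neither $\Phi(w)$ nor $\sum_iw_i\lambda_i$, and the split remains selfish. At each remaining site $z_i$ place $n$ servers, each with rate $\lambda_i/n$ and net reward $2w_i$.

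Let a customer at $y$ join each server at $z_i$ with probability $x_i(y)/n$, and let all thresholds be $1$. At every server the arrival rate equals the service rate, so the payoff from joining is $\mu r/(\lambda+\mu)=w_i$. For large $n$ we have $w_i\lambda_i/n\le c_w$, so the thresholds are best responses. This is therefore an equilibrium, with welfare $\Phi(w)$.

The planner can direct customers to sites with the same probabilities $x_i$, and run each site as a loss system with $n$ servers. The offered load at each site is $n$. With $b_n$ as in \eqref{erlang},
\[
S^*\ge(1-b_n)\sum_i\int x_i(y)\bigl(2w_i-\delta(y,z_i)\bigr)\,d\Lambda
=(1-b_n)\Bigl(\sum_iw_i\lambda_i+\Phi(w)\Bigr).
\]
Divide by $\Phi(w)$, let $n\to\infty$, and take the supremum in \eqref{K}.
\end{proof}

In this construction the planner gains by pooling servers. With one server that gain is unavailable, and the ratio \eqref{hns}, which was derived for a loss system, governs the queue as well.

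\begin{Th}\label{one}
Consider one exponential LCFS server at a site $z$ of any city. In an equilibrium with joining payoff $U$,
\[
\frac{S^*}{\Phi(U)}\le\frac{U\Lambda_z(U)}{\int_0^U\Lambda_z(x)\,dx}.
\]
The worst-case PoA of such systems is exactly $K_1$.
\end{Th}

\begin{proof}
Let $\lambda\le\Lambda_z(U)$ be the equilibrium load. A customer in position $k\ge1$ must pass through position $1$ to be served, so $0\le V_k\le U\le R$. Almost all customers at distance less than $U$ join. Hence
\[
\Phi(V_k)=\int(V_k-\delta(y,z))^+\,d\Lambda\le\lambda V_k\qquad(k\ge1).
\]

Put $H(q)=V_1+\dots+V_q$, a bounded nondecreasing function. Let $q(t)$ be the number of customers present under some policy of the planner. Dismissing a customer cannot increase $W(t)+H(q(t))$. When $q(t)=q\ge1$, the drift of this process due to waiting, completions and arrivals is at most
\[
-c_wq+\mu(R-V_q)+\Phi(V_{q+1})\le-c_wq+\mu(R-V_q)+\lambda V_{q+1}\le\lambda U .
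\]
The last inequality is the sum of \eqref{stop} over $k=1,\dots,q$. When $q=0$ the drift is at most $\Phi(V_1)\le\lambda U$. Therefore $S^*\le\lambda U\le U\Lambda_z(U)$, which is the stated bound.

For sharpness, fix $z$ and $w>0$, and put $\lambda=\Lambda_z(w)$. Take $\mu\le c_w/w$ and $r=w(\lambda+\mu)/\mu$. There is an equilibrium with threshold $1$ and $U=w$ in which all customers in $B(z,w)$ join. Its welfare is $\Phi(w)$. A planner who admits these customers only when the server is idle obtains at least
\[
\frac{\lambda\mu}{\lambda+\mu}(r-w)=\frac{w\lambda^2}{\lambda+\mu},
\]
which tends to $w\Lambda_z(w)$ as $\mu\to0$.
\end{proof}

Combining the last two theorems with Proposition~\ref{Kconvex} gives the following.

\begin{Co}
In a uniform convex city of dimension $d$, with any norm and exponential service, the worst-case PoA under LCFS is $d+1$ for one server and $d+2$ for networks.
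\end{Co}

In particular, take one server on a uniform half-line, the setting in which \cite{HNS} found the PoA of FCFS to be unbounded. Under LCFS with reneging, and without any tolls, every stationary threshold equilibrium attains at least half of the optimal welfare.

\end{document}
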